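# How Many Subsets Lie on the Regularization Path of a Reliability-Aware Determinantal Point Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

The ProbDPP rule of Sarlak and Razi selects $K$ of $N$ unreliable sources by maximizing a log-determinant plus a reliability reward, whose strength is set by a regularizer $\varepsilon$. We ask how many subsets are needed to serve every $\varepsilon$ at once. Exact optimality can require all $\binom NK$ subsets. With an additive error $\delta$, the number becomes polynomial, regardless of the kernel and the reliabilities. For every $\delta\ge 2\log(2K^3)$, its worst-case value is exactly $(K-1)(N-K)+1$. For smaller $\delta$, down to values exponentially small in $\min(K,N-K)$, it is $K(N-K)/\sqrt\delta$ up to logarithmic factors. If subsets are sampled from the corresponding $k$-DPP, the whole path has Fisher length at most $\pi K(N-K)$, which is sharp over general kernels. Tuning $\varepsilon$ can therefore take exponentially fewer validation queries for the sampler than for the maximizer.

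## 1. Introduction

A language-model pipeline with a limited context budget should draw on sources that differ from one another and are likely to respond. Determinantal point processes (DPPs) model the first requirement. Sarlak and Razi (2026) incorporate the second by masking the kernel with Bernoulli dropouts. The expected log-determinant is then $-\infty$, so they regularize the mask with a parameter $\varepsilon>0$.

This parameter sets the exchange rate between diversity and reliability, and the dropout model does not determine it. A user who wants to tune it, or change it during deployment, needs the solutions for all of its values. We call this family the regularization path.

Two features suggest that the path could be very long. Log-determinants can span arbitrarily many scales, and so can the differences between reliabilities. Moreover, the sources interact, so a larger reliability reward can make the optimizer replace some sources by less reliable ones.

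We show that the exact path can be as long as possible, but that approximate paths are always short. The total reliability of a subset is a weighted sum of $K(N-K)$ binary switches. Negative dependence confines all changes of each switch to one window, whose length is inversely proportional to the weight of the switch.

**Contributions.**

1. We show that each of the $\binom NK$ subsets can be the unique optimum for some $\varepsilon$, even with a kernel arbitrarily close to the identity.
2. We determine the worst-case size of an approximate path: exactly for $\delta\ge2\log(2K^3)$, and up to logarithmic factors down to exponentially small $\delta$. For $N=100$ and $K=10$, a tolerance of 16 nats reduces the count from about $1.7\times10^{13}$ to 811.
3. We give an algorithm that covers every $\varepsilon$ with $K(N-K)+1$ nonadaptive calls to an approximate maximizer.
4. We bound the length of the sampled path with a sharp constant, and apply the bound to tuning and to subspace iteration.

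## 2. Related Work

Exact regularization paths can be exponentially long for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). The same holds for parametric integer programs (Carstensen, 1983). Approximate paths of size $O(1/\sqrt\delta)$ are known in considerable generality (Rote, 1992; Giesen et al., 2012), and we use that argument for a final refinement. These bounds depend on numerical ranges of the input, as do those of general parametric approximation schemes (Bazgan et al., 2022). Ours depend only on $N$, $K$ and $\delta$. We know of no earlier bound of this kind for determinants other than $\binom NK$.

For additive weights on a rank-$K$ matroid, the exact path has $O(NK^{1/3})$ pieces (Dey, 1998), and this is tight (Eppstein, 1998). Our lower bound shows that determinants can need more pieces, however large the permitted error. For valuated matroids (Dress and Wenzel, 1992), a standard exchange argument gives at most $K(N-K)+1$ pieces. Log-determinants satisfy the exchange axiom only approximately, and Lemma 3.1 shows that the exact conclusion fails for them.

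Our lower bounds pass to a limit in which one term dominates each determinant. This tropical method is familiar from soliton theory (Kodama and Williams, 2014) and interior point methods (Allamigeon et al., 2018).

At a fixed parameter, greedy selection has additive error at most $2\log K!$ (Çivril and Magdon-Ismail, 2009), and Nikolov (2015) achieves $K+o(K)$. Recent work treats partition constraints (Sun and Vondrák, 2026). These results concern a single objective, and we use the first two as oracles.

Short annealing schedules exist for general Gibbs measures, with lengths depending on the range of the partition function (Štefankovič et al., 2009). Our length bound has no such dependence. It rests on an analogue of the Moore–Shannon (1956) inequality, with negative association in place of independence. Counting pieces to bound the cost of tuning goes back to Gupta and Roughgarden (2017).

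## 3. Problem Formulation

Let $G\succeq0$ be an $N\times N$ kernel of rank at least $K$, where $1\le K<N$. Let $\alpha_i$ be the reliability of source $i$, and write $\alpha(S)=\sum_{i\in S}\alpha_i$. All selected sets have size $K$. By Lemma 3.2 of Sarlak and Razi, their objective equals $2K\log\varepsilon+f_\beta(S)$, where

$$f_\beta(S)=\log\det G_S+\beta\,\alpha(S),\qquad \beta=2\log(1+1/\varepsilon).$$

A *normalized instance* is their setting: $G_{ii}=1$, $\alpha\in[0,1]^N$, and $\beta$ ranges over $(0,\infty)$. Here we assume $K\ge2$, since $K=1$ is trivial. A *general instance* allows any diagonal, any $\alpha\in\mathbb R^N$, and all $\beta\in\mathbb R$.

Put $\Phi(\beta)=\max_S f_\beta(S)$, and call $\Phi(\beta)-f_\beta(S)$ the *loss* of $S$ at $\beta$. A *$\delta$-path* is a family of sets that contains, for every $\beta$ in the range, a set of loss at most $\delta$. Throughout,

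$$M=K(N-K),\qquad M_0=(K-1)(N-K).$$

**Why the exact path cannot be listed.** Weak pairwise similarities suffice to place all subsets close to one strictly concave curve of diversity against reliability.

**Lemma 3.1 (Every subset can be optimal).** For all $2\le K<N$ there is a normalized instance, with $G$ arbitrarily close to $I$, in which every $K$-set is the unique maximizer of $f_\beta$ for some $\beta>0$.

*Proof.* See Appendix A.1.

### 3.1 Reliability as a Sum of Switches

Order the sources so that $\alpha_1\ge\dots\ge\alpha_N$, and let $n_m(S)=|S\cap[m]|$. For $\sigma=(m,r)$ with $1\le m<N$ and $1\le r\le K$, define

$$\chi_\sigma(S)=\mathbb 1\{n_m(S)\ge r\},\qquad \gamma_\sigma=\alpha_m-\alpha_{m+1}.$$

Call $\sigma$ a *switch* if $\gamma_\sigma>0$ and $\chi_\sigma$ is nonconstant on the sets with $\det G_S>0$. This forces $r\le m<N-K+r$, so there are at most $M$ switches. On these sets, summation by parts gives

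$$\alpha(S)=\text{const}+\sum_{\text{switches }\sigma}\gamma_\sigma\chi_\sigma(S).\tag{1}$$

For $\theta\in\mathbb R^N$, let $P_\theta(S)\propto e^{\theta(S)}\det G_S$. This is a $k$-DPP with a rescaled kernel. The *sampled path* is the family $\mu_\beta=P_{\beta\alpha}\propto e^{f_\beta}$.

**Lemma 3.2 (Logistic growth).** Fix $\sigma=(m,r)$ and $\theta,u\in\mathbb R^N$ with $s=\min_{i\le m}u_i-\max_{i>m}u_i\ge0$. Then $F(t)=P_{\theta+tu}(\chi_\sigma=1)$ satisfies $F'\ge sF(1-F)$.

*Proof.* See Appendix A.2.

**Interpretation.** For a switch, put $F_\sigma(\beta)=\mu_\beta(\chi_\sigma=1)\in(0,1)$. Taking $u=\alpha$ gives

$$F_\sigma'\ge\gamma_\sigma F_\sigma(1-F_\sigma).\tag{2}$$

The log-odds of the switch thus grow at rate at least $\gamma_\sigma$. In particular, there is a unique $\beta_\sigma$ with $F_\sigma(\beta_\sigma)=1/2$.

### 3.2 From the Sampler to the Maximizer

The maximizer can turn a switch on and off many times, but only within a limited range of $\beta$. A *window system of area $\Lambda$* assigns to each switch a closed interval $W_\sigma$ of length $\Lambda/\gamma_\sigma$. Every maximizer of $f_\beta$ must have $\chi_\sigma=0$ when $\beta<\min W_\sigma$, and $\chi_\sigma=1$ when $\beta>\max W_\sigma$.

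**Lemma 3.3 (Windows).** In every general instance:

- (a) the intervals with centers $\beta_\sigma$ and radii $\log(2M)/\gamma_\sigma$ form a window system;
- (b) there is a window system of area $2\log(2K^2)$.

*Proof.* See Appendix A.3.

### 3.3 Choosing the Parameters to Query

A *$\rho$-oracle* returns a set of loss at most $\rho$ at a requested $\beta$. Algorithm 1 spaces its requests using a clock that advances by one unit across each window. If there are no switches, a single call suffices by (1).

> **Algorithm 1: ProbDPP for all $\varepsilon$**
>
> 1. For each of the $n\le M$ switches, estimate $\beta_\sigma$ within $1/\gamma_\sigma$. Center $W_\sigma$ at the estimate, with radius $(1+\log(2M))/\gamma_\sigma$.
> 2. Define $R(\beta)=\sum_\sigma |W_\sigma\cap(-\infty,\beta]|/|W_\sigma|$. Solve $R(b_j)=j-\frac12$ for $j=1,\dots,n$.
> 3. Call the oracle at $(b_j+b_{j+1})/2$ for $1\le j<n$.
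> 4. Call it at distance $(\rho+1)/\min_\sigma\gamma_\sigma$ to the left of all windows, and at the same distance to their right.
> 5. Return the $n+1$ sets.

Step 1 needs no optimization oracle. Let $D$ be diagonal, with entries $xe^{\beta\alpha_i}$ for $i\le m$ and $ye^{\beta\alpha_i}$ for $i>m$. The total weight of the sets with $n_m=j$ is the coefficient of $x^jy^{K-j}$ in $\det(I+DG)$. Interpolation therefore evaluates $F_\sigma$ and identifies the switches.

Let $\lambda$ be the log-odds of $F_\sigma(0)$. Then (2) gives $|\beta_\sigma|\le|\lambda|/\gamma_\sigma$, so bisection needs $O(\log(2+|\lambda|))$ evaluations.

## 4. Performance Analysis

### 4.1 Size and Length of the Path

Let $\nu_\delta(N,K)$ be the size of a smallest $\delta$-path, maximized over normalized instances.

**Theorem 4.1 (Short approximate paths).**

- (a) Every general instance has a $2\log(2K^2)$-path of size at most $M+1$. Algorithm 1 returns a $(2\rho+2\log(2M)+2)$-path using at most $M+1$ oracle calls.
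- (b) For every $\delta>0$, every general instance has a $\delta$-path of size at most
$$2M+1+2M\sqrt{\log(2K^2)/\delta}.$$
- (c) Every normalized instance has a $2\log(2K^3)$-path of size at most $M_0+1$.

*Proof idea (details in Appendix A.4).* The slope of $\Phi$ is the total reliability of the maximizer. By (1), a switch changes this slope by $\gamma_\sigma$, and it does so within a window of length $\Lambda/\gamma_\sigma$. The product is $\Lambda$ whatever the scale of the switch.

**Theorem 4.2 (Length of the sampled path).** In every general instance, the Fisher length and the total variation length of $(\mu_\beta)$ satisfy

$$\int_{\mathbb R}\sqrt{\operatorname{Var}_{\mu_\beta}\alpha(S)}\,d\beta\le\pi M,\qquad \int_{\mathbb R}\tfrac12\|\partial_\beta\mu_\beta\|_1\,d\beta\le M.$$

*Proof.* See Appendix A.5.

### 4.2 Lower Bounds for the Path

**Theorem 4.3.**

- (a) For every finite $\delta\ge0$, we have $\nu_\delta(N,K)\ge M_0+1$, and some general instance needs $M+1$ sets.
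- (b) For all $N$ and $K$, both bounds in Theorem 4.2 are best possible.
- (c) If $2^{-\min(K-1,N-K)/4}\le\delta\le1/64$, then
$$\nu_\delta(N,K)\ge\frac{M_0}{512\sqrt\delta\,\log_2(1/\delta)}.$$

Kernels of rank $K$ suffice in all three parts.

**Restricted instance.** The proof, in Appendix A.6, uses a banded matrix with one dominant entry in each row. As $\beta$ grows, these entries move one at a time to the next more reliable source. There are $M$ moves in total.

**Refinement.** For part (c), each entry is replaced by a block of size $O(\log(1/\delta))$ whose optimum behaves as a binary counter. Every move restarts a counter.

**Implication for ProbDPP.** Together with Lemma 3.1 and Theorem 4.1, this gives

$$\nu_0=\binom NK,\qquad \nu_\delta=(K-1)(N-K)+1\quad\text{for all }\delta\ge2\log(2K^3).$$

In the range of part (c), the upper and lower bounds differ by a factor $O(\sqrt{\log K}\,\log(1/\delta))$.

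## 5. Applications

**Tuning the regularizer.** A validation query consists of a normalized instance and a utility $u(S)\in[0,1]$, such as answer quality. Given $Q$ independent queries from an unknown distribution, we want one $\varepsilon$ whose expected utility is within $\eta$ of the best for the selection rule in use.

**Corollary 5.1.** For $0<\eta<1/64$ and success probability $0.99$, it suffices to take $Q=O(\eta^{-2}\log(N/\eta))$ when $S$ is sampled from $\mu_\beta$. When $S$ maximizes $f_\beta$, every tuning rule needs $Q=\Omega(\eta^{-2}\log\binom NK)$ in the worst case.

The proof is in Appendix A.7. At $K=N/2$, the dependence on $N$ is logarithmic for the sampler and at least linear for the maximizer.

**Subspace iteration.** The length bound also has a consequence that involves no probability.

**Corollary 5.2.** Let $A$ be a real symmetric $N\times N$ matrix and $\mathcal U$ a $K$-dimensional subspace. The curve $t\mapsto e^{tA}\mathcal U$, $t\in\mathbb R$, has length at most $\frac\pi2K(N-K)$ in the principal-angle metric. The constant is best possible.

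*Proof.* Take $A=\operatorname{diag}(\alpha)$, let the rows of a $K\times N$ matrix $V$ span $\mathcal U$, and put $G=V^\top V$. The normalized Plücker coordinates of $e^{tA}\mathcal U$ are $\pm\sqrt{\mu_{2t}(S)}$, with constant signs. The Plücker map into the unit sphere preserves lengths, and the length of $\sqrt{\mu_\beta}$ is half the Fisher length. Apply Theorems 4.2 and 4.3(b). ∎

## 6. Discussion and Limitations

We have not closed the logarithmic gap for small $\delta$. We also do not know whether $\nu_\delta=M_0+1$ already holds at some constant tolerance.

The instances in Theorem 4.3 are badly conditioned, and typical embeddings may have much shorter paths. We report no experiments. Algorithm 1 is analyzed in real arithmetic and oracle calls, and its guarantee concerns the ProbDPP objective rather than downstream utility.

Theorems 4.1(a,b) and 4.2 use determinants only through negative association and the evaluation of $F_\sigma$. Their size and length bounds therefore hold for every strongly Rayleigh measure on $K$-sets.

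## 7. Conclusion

Varying the ProbDPP regularizer can make every subset optimal in turn. With an error of $O(\log K)$ nats, $(K-1)(N-K)+1$ subsets always suffice, and no larger finite tolerance reduces this number in the worst case. The same switches that give this count bound the Fisher length of the sampled path by $\pi K(N-K)$.

## A. Appendix

### A.1 Proof of Lemma 3.1

Take $\alpha_i=2^{-i}$, so that all subset sums are distinct. Let $B$ be symmetric with zero diagonal and

$$B_{ij}^2=2\alpha_i\alpha_j+\frac{\alpha_i^2+\alpha_j^2}{K-1}\qquad(i\ne j).$$

Then $\frac12\operatorname{tr}B_S^2=\alpha(S)^2$ for every $K$-set $S$. For small $\eta>0$, the matrix $G=I+\eta B$ is positive definite with unit diagonal, and $\log\det G_S=-\eta^2\alpha(S)^2+O(\eta^3)$.

Fix a $K$-set $T$. At $\beta=2\eta^2\alpha(T)$,

$$f_\beta(T)-f_\beta(S)=\eta^2\big(\alpha(S)-\alpha(T)\big)^2+O(\eta^3).$$

For small enough $\eta$, this is positive for all pairs $S\neq T$. ∎

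### A.2 Proof of Lemma 3.2

We use the following result of Borcea, Brändén and Liggett (2009). A DPP with a positive semidefinite kernel, conditioned on its size, is strongly Rayleigh and hence negatively associated. That is, increasing functions of disjoint groups of the indicators $X_i=\mathbb 1\{i\in S\}$ have nonpositive covariance.

We have $F'=\operatorname{Cov}(\chi_\sigma,u(S))$ under $P_{\theta+tu}$. Since $|S|=K$, we may add a constant to $u$ so that $\max_{i>m}u_i=0$. Then

$$u(S)=s\,n_m+\sum_{i\le m}(u_i-s)X_i+\sum_{i>m}u_iX_i.$$

For $i>m$, we have $u_i\le0$. Also $\operatorname{Cov}(\chi_\sigma,X_i)\le0$, because $\chi_\sigma$ is an increasing function of $X_1,\dots,X_m$.

For $i\le m$, we have $u_i-s\ge0$. Also $\operatorname{Cov}(\chi_\sigma,X_i)\ge0$, because $\chi_\sigma=\mathbb 1\{\sum_{j>m}X_j\le K-r\}$ is a decreasing function of $X_{m+1},\dots,X_N$.

Hence $F'\ge s\operatorname{Cov}(\chi_\sigma,n_m)$. The claim is trivial if $F\in\{0,1\}$. Otherwise,

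$$\operatorname{Cov}(\chi_\sigma,n_m)=F(1-F)\big(\mathbb E[n_m\mid n_m\ge r]-\mathbb E[n_m\mid n_m\le r-1]\big)\ge F(1-F).\qquad∎$$

### A.3 Proof of Lemma 3.3

**Part (a).** Let $S$ maximize $f_\beta$. Put $\tau=\log(2M)$ and $\theta=\beta\alpha+\tau\mathbf 1_S$. The number of sets $T$ with $|T\setminus S|=j$ is $\binom Kj\binom{N-K}j\le M^j/j!$. Each has $P_\theta(T)\le e^{-\tau j}P_\theta(S)$. Therefore

$$P_\theta(S)\ge\exp(-Me^{-\tau})=e^{-1/2}>\tfrac12.\tag{3}$$

If $\beta\le\beta_\sigma-\tau/\gamma_\sigma$, then $u=\beta_\sigma\alpha-\theta$ satisfies the hypothesis of Lemma 3.2. Hence $P_\theta(\chi_\sigma=1)\le F_\sigma(\beta_\sigma)=\frac12$, and (3) gives $\chi_\sigma(S)=0$.

If $\beta\ge\beta_\sigma+\tau/\gamma_\sigma$, apply the lemma from $\beta_\sigma\alpha$ in the direction $\theta-\beta_\sigma\alpha$. It gives $P_\theta(\chi_\sigma=1)\ge\frac12$, so $\chi_\sigma(S)=1$.

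**Part (b).** Now put $\tau=\log(2K^2)$. Suppose $S$ maximizes $f_\beta$ with $\chi_\sigma(S)=1$, and $T$ maximizes $f_{\beta'}$ with $\beta'\ge\beta+2\tau/\gamma_\sigma$.

Replace the rows and columns of $G$ outside $S\cup T$ by zeros, and set

$$\theta=\beta\alpha+\tau\mathbf 1_S,\qquad\theta'=\beta'\alpha+\tau\mathbf 1_T.$$

Since $|S\cup T|\le2K$, the count leading to (3) holds with $K^2$ in place of $M$. Thus $P_\theta(S)>\frac12$ and $P_{\theta'}(T)>\frac12$.

The direction $\theta'-\theta$ has $s\ge(\beta'-\beta)\gamma_\sigma-2\tau\ge0$. Lemma 3.2 gives $P_{\theta'}(\chi_\sigma=1)\ge P_\theta(\chi_\sigma=1)>\frac12$, so $\chi_\sigma(T)=1$.

Let $w$ be the infimum of the $\beta$ at which some maximizer has $\chi_\sigma=1$. It is finite by part (a). Take $W_\sigma=[w,w+2\tau/\gamma_\sigma]$. ∎

### A.4 Proof of Theorem 4.1

Assume there are $n\ge1$ switches, and fix a window system of area $\Lambda$. The function $\Phi$ is convex and piecewise linear. Choose maximizers $S_\beta$ that are piecewise constant in $\beta$. By (1), apart from finitely many points,

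$$\Phi'(\beta)=\text{const}+\sum_\sigma\gamma_\sigma\chi_\sigma(S_\beta).\tag{4}$$

**Part (a).** We show that Steps 2–5 of Algorithm 1, run with these windows, give a $(2\rho+\Lambda)$-path. The first claim then follows from Lemma 3.3(b) with $\rho=0$. The second follows because the windows of Step 1 contain those of Lemma 3.3(a).

The clock $R$ is continuous and nondecreasing from $0$ to $n$. Wherever it is constant on an interval, its value is an integer, so each $b_j$ is unique. Across any window, $R$ increases by at least one. Hence every window contains some $b_j$.

Consider $I=[a,b]=[b_j,b_{j+1}]$, with midpoint $c$ and half-length $h$. By (4),

$$\Phi(a)+\Phi(b)-2\Phi(c)=\sum_\sigma\gamma_\sigma\int_0^h\big[\chi_\sigma(S_{c+t})-\chi_\sigma(S_{c-t})\big]\,dt.$$

The integrand is at most one, and it vanishes unless $[c-t,c+t]$ meets $W_\sigma$. A window that meets the interior of $I$ contains $a$ or $b$, because it contains one of the points $b_1,\dots,b_n$. So the integrand vanishes for $t<h-|W_\sigma\cap I|$, and

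$$\Phi(a)+\Phi(b)-2\Phi(c)\le\sum_\sigma\gamma_\sigma|W_\sigma\cap I|=\Lambda\big(R(b)-R(a)\big)=\Lambda.$$

Let $\ell(\beta)$ be the loss of the set returned at $c$. It is nonnegative and convex, and it differs from $\Phi$ by an affine function. Thus $\ell(a)+\ell(b)\le2\rho+\Lambda$, and $\ell\le2\rho+\Lambda$ throughout $I$.

Next consider $[b_n,\infty)$. Let $w$ be the largest window endpoint, and let $T$ be the set returned by the rightmost call, with loss $\ell$. If $\chi_\sigma(T)=0$ for some switch, then $\ell$ has slope at least $\gamma_\sigma$ beyond $w$. The loss at the query point would then be at least $\rho+1$, a contradiction. So every switch is on in $T$, and $\ell$ is constant and at most $\rho$ on $[w,\infty)$.

Every window starts at or before $b_n$. For $\beta\in[b_n,w]$, it follows that

$$\ell(\beta)-\ell(w)=\sum_\sigma\gamma_\sigma\int_\beta^w\big(1-\chi_\sigma(S_t)\big)\,dt\le\sum_\sigma\gamma_\sigma|W_\sigma\cap[b_n,\infty)|=\Lambda/2.$$

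The ray $(-\infty,b_1]$ is symmetric.

**Part (b).** The window endpoints divide the line into two rays and at most $2n-1$ bounded intervals. By (4), one set is optimal on each ray. Inside a bounded interval $I$, the slope of $\Phi$ varies by at most $\Gamma_I=\sum_{\sigma:\,W_\sigma\supseteq I}\gamma_\sigma$. Moreover, $\sum_I|I|\Gamma_I=n\Lambda$.

Sweep $I$ from left to right. At a point $x$, take a set that is optimal just to the right of $x$. Keep it until its loss reaches $\delta$ at some $x'\in I$, and repeat. Every completed step satisfies

$$\delta\le(x'-x)\big(\Phi'(x'-)-\Phi'(x+)\big).$$

By Cauchy–Schwarz, there are at most $\sqrt{|I|\Gamma_I/\delta}$ completed steps, followed by at most one incomplete step. A second use of Cauchy–Schwarz bounds the total number of sets by

$$2+(2n-1)+\sqrt{(2n-1)n\Lambda/\delta}.$$

Now use $n\le M$ and $\Lambda=2\log(2K^2)$.

**Part (c).** Write $G$ as the Gram matrix of unit vectors $v_i$. Suppose a maximizer $S$ at some $\beta>0$ omits source 1, the most reliable source. Write $v_1=\sum_{i\in S}c_iv_i+z$, with $z$ orthogonal to these $v_i$, and choose $i\in S$ with $|c_i|$ largest. Then $1\le K^2c_i^2+\|z\|^2$.

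Let $d_i\le1$ be the distance from $v_i$ to the span of the other vectors of $S$. Then

$$\frac{\det G_{S-i+1}}{\det G_S}=c_i^2+\frac{\|z\|^2}{d_i^2}\ge\frac1{K^2}.$$

Since $\alpha_1\ge\alpha_i$, requiring source 1 costs at most $2\log K$.

Selection among the sets containing source 1 is a general instance with parameters $(N-1,K-1)$, whose kernel is the Schur complement of $G_{11}$. Part (a) gives $M_0+1$ sets with total loss at most $2\log(2K^2)+2\log K$. ∎

### A.5 Proof of Theorem 4.2

By (1), the triangle inequality for standard deviations, and (2),

$$\sqrt{\operatorname{Var}_{\mu_\beta}\alpha(S)}\le\sum_\sigma\gamma_\sigma\sqrt{F_\sigma(1-F_\sigma)}\le\sum_\sigma\frac{F_\sigma'}{\sqrt{F_\sigma(1-F_\sigma)}}.$$

Each of the at most $M$ terms integrates to $\int_0^1dp/\sqrt{p(1-p)}=\pi$. Similarly,

$$\tfrac12\|\partial_\beta\mu_\beta\|_1=\tfrac12\mathbb E\big|\alpha(S)-\mathbb E\alpha(S)\big|\le\sum_\sigma\gamma_\sigma F_\sigma(1-F_\sigma)\le\sum_\sigma F_\sigma',$$

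and each term integrates to one. ∎

### A.6 Proof of Theorem 4.3

Call a finite set of positive parameters *separated* if no subset of sources has loss at most $\delta$ at two of them. Its size is a lower bound on the size of every $\delta$-path. We use kernels $V^\top V$, where $V$ has full row rank and the budget equals its number of rows.

**Step 1: Normalization.** Suppose a $(K-1)\times(N-1)$ matrix with columns $v_i$ and real reliabilities has a separated set. For small $\eta>0$, replace $v_i$ by the unit vector $(\sqrt{1-\eta^2\|v_i\|^2},\,\eta v_i)$. Add a source $0$ with vector $(1,0,\dots,0)$. The new kernel satisfies

$$\det G_{S\cup\{0\}}=\eta^{2(K-1)}\det(V_S)^2.$$

Take $\alpha_0$ so large that every set omitting source $0$ has loss above $\delta$ at each of the chosen parameters. The losses of the other sets at these parameters are unchanged. Finally, map the reliabilities into $[0,1]$ by an increasing affine map, which only rescales $\beta$ by a positive factor. This gives a normalized instance with a separated set of the same size.

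**Step 2: A banded matrix.** Fix integers $J,L\ge1$, a matrix $U$ with $k$ rows and rank $k$, and a real vector $a$ indexed by the columns of $U$. For $r\in[J]$ and $0\le x\le L$, put

$$t_{r,x}=(J-r)L+x+1,\qquad c_{r,x}=-\sum_{y=1}^x\big(t_{r,y}-\tfrac12\big).$$

The numbers $t_{r,x}$ with $x\ge1$ take each value in $\{2,\dots,JL+1\}$ once.

Let $H$ be large. The matrix $V$ has $J$ block rows and $J+L$ block columns. Its block in position $(r,r+x)$ is

$$e^{Hc_{r,x}/2}\,U\operatorname{diag}(e^{-t_{r,x}a/2}),$$

and all other blocks are zero. Column $j$ of block column $p$ has reliability $Hp+a_j$.

The numbers $e^{f_\beta(S)}$ are the squared maximal minors of $V\operatorname{diag}(e^{\beta\alpha/2})$, whose blocks are

$$e^{H(c_{r,x}+\beta(r+x))/2}\,U\operatorname{diag}(e^{(\beta-t_{r,x})a/2}).$$

Take $\beta=t+s$ with $t\in\{1,\dots,JL+1\}$ and $0\le s\le\frac14$. From $x-1$ to $x$, the quantity $c_{r,x}+\beta(r+x)$ changes by $\beta-t_{r,x}+\frac12$. It therefore has the unique maximizer

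$$x_r(t)=\#\{x\in[L]:t_{r,x}\le t\}.$$

Since $x_r(t)$ is nondecreasing in $r$, the set $S_t=\{r+x_r(t):r\in[J]\}$ has $J$ elements. Since $\sum_rx_r(t)=t-1$, the sets $S_t$ are distinct.

Divide each block row by its largest scalar factor. This changes neither the losses nor $\mu_\beta$. As $H\to\infty$, only the blocks $(r,r+x_r(t))$ survive. The limit matrix has full row rank, so the losses converge to its losses in $[0,\infty]$, and $\mu_\beta$ converges as well. The limit has two properties.

1. A set has finite loss only if it takes exactly $k$ columns from each block column in $S_t$. Its loss is then the sum of its losses in the surviving blocks.
2. For $t\ge2$, one surviving block is $U\operatorname{diag}(e^{sa/2})$. It is the block $(r,r+x)$ with $x\ge1$ and $t_{r,x}=t$.

**Step 3: Parts (a) and (b).** Take $U=[1]$, $a=0$, $J=K$ and $L=N-K$. At $\beta=t$, every set other than $S_t$ has loss tending to infinity. Hence $\{1,\dots,M+1\}$ is separated for large $H$. Taking $J=K-1$ instead and applying Step 1 gives $\nu_\delta\ge M_0+1$.

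With $J=K$, we also have $\mu_t(S_t)\to1$. So the total variation length is at least $M-o(1)$. The curve $\sqrt{\mu_\beta}$ lies on the unit sphere and has speed $\frac12\sqrt{\operatorname{Var}_{\mu_\beta}\alpha(S)}$. It passes arbitrarily close to $M+1$ orthogonal unit vectors, so the Fisher length is at least $\pi M-o(1)$.

**Step 4: A counter.** For part (c), set $q=\lfloor\log_4(1/\delta)\rfloor-2\ge1$ and $k=2q$. Let $w_j=2^{j-1}$ for $j\in[k]$, and take

$$U=[\,I\mid I+\mathbf 1w^\top],\qquad a=(0,\,-4w).$$

Consider a $k$-set using columns $C$ of the right half and columns $[k]\setminus B$ of the left half. Up to sign, its determinant is the $(B,C)$ minor of $I+\mathbf 1w^\top$. There are three cases.

- If $B=C$, the minor is $1+w(C)$.
- If $C\setminus B=\{c\}$, it is $\pm w_c$. To see this, subtract the row indexed by $B\setminus C$ from the other rows.
- If $|B\setminus C|\ge2$, two rows are equal and the minor is zero.

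With $x=1+w(C)$, the objective of this set at parameter $s$ is therefore at most $2\log x-4s(x-1)$. Every integer $x\in[1,2^k]$ is attained with equality by some set.

For an integer $y\in[1,2^k]$, the optimum at $s=1/(2y)$ has $x=y$. Our set thus has loss at least $2(x/y-1-\log(x/y))$ there. Add these bounds for two values $y,y'$ and minimize over real $x>0$. The minimum is at $x=2yy'/(y+y')$, so the two losses sum to at least

$$-2\log\frac{4yy'}{(y+y')^2}\ge2\Big(\frac{y'-y}{y'+y}\Big)^2.\tag{5}$$

Let $Y=\{2^ij:0\le i<q,\ 2^q\le j<2^{q+1}\}$. This set has $q2^q$ elements, all in $[2,2^k]$. If $y=2^ij<y'$ both lie in $Y$, then $y'\ge2^i(j+1)$. Hence

$$\frac{y'-y}{y'+y}\ge\frac1{2j+1}>2^{-q-2}\ge\sqrt\delta,$$

and (5) exceeds $2\delta$.

Use this pair $(U,a)$ in Step 2, and consider the $JLq2^q$ parameters

$$t+\frac1{2y},\qquad 2\le t\le JL+1,\quad y\in Y.$$

For any two of them, every set has limiting loss greater than $\delta$ at one of the two. This follows from property 1 if their values of $t$ differ, and from both properties and (5) otherwise. There are finitely many sets and parameters, so the parameters are separated for large $H$.

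**Step 5: Dimensions.** Let $K_1\le K_2$ be the numbers $K-1$ and $N-K$ in increasing order. The hypothesis on $\delta$ gives $K_1\ge4k$. Choose

$$J=\lfloor K_1/(2k)\rfloor\ge\frac{K_1}{4k},\qquad L=\lfloor K_2/(4k)\rfloor\ge\frac{K_2}{8k}.$$

The instance selects $Jk\le K_1$ columns and rejects $Jk+2Lk\le K_2$ columns. Three operations preserve separated sets.

- Appending a zero column adds one rejected source.
- Replacing $V$ by $V\oplus[1]$ adds one selected source.
- Replacing the row space by its orthogonal complement, and $\alpha$ by $-\alpha$, exchanges the two counts. Indeed, complementary maximal minors are proportional in absolute value.

We can therefore reach budget $K-1$ with $N-1$ sources and apply Step 1. Finally, $2^q\ge1/(8\sqrt\delta)$ and $q\le\frac12\log_2(1/\delta)$, so

$$JLq2^q\ge\frac{M_02^q}{128q}\ge\frac{M_0}{512\sqrt\delta\,\log_2(1/\delta)}.\qquad∎$$

### A.7 Proof of Corollary 5.1

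**Sampler.** Let $g_j(\beta)\in[0,1]$ be the expected utility on query $j$. By Theorem 4.2, $g_j$ has total variation at most $M$. Let $\xi_j$ be independent and uniform on $[0,1]$, and let $c_j$ count the solutions of $g_j(\beta)=\xi_j$. By Banach's indicatrix formula, $\mathbb E_\xi c_j$ is the total variation of $g_j$, so it is at most $M$.

As $\beta$ varies, the vector $(\mathbb 1\{g_j(\beta)>\xi_j\})_{j\le Q}$ takes at most $1+2\sum_jc_j$ values. Its mean over $\xi$ is $(g_j(\beta))_{j\le Q}$. Symmetrization, Massart's finite-class bound and Jensen's inequality give

$$\mathbb E\sup_\beta\Big|\frac1Q\sum_jg_j(\beta)-\mathbb Eg_1(\beta)\Big|\le2\sqrt{\frac{2\log(4QM+2)}Q}.$$

Choose $\beta$ to maximize the empirical mean within $\eta/2$, and apply Markov's inequality. This gives the stated bound on $Q$.

**Maximizer.** Use the instance of Lemma 3.1, and put $D=\lfloor\log_2\binom NK\rfloor$. Fix a surjection $h$ from the $K$-sets onto $\{0,1\}^D$. To each pair $(j,y)\in[D]\times\{0,1\}$, associate the query with utility $\mathbb 1\{h(S)_j=y\}$.

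Choosing $\beta$ now amounts to choosing an arbitrary labeling of $D$ points, and expected utility is classification accuracy. Agnostic learning of a class of VC dimension $D$, with error $\eta$ and failure probability both below $1/64$, requires at least $D/(320\eta^2)$ samples (Anthony and Bartlett, 1999, Theorem 5.2). ∎
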